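\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\SU}{{\rm SU}(2)}
\newcommand{\ind}{\mathbf 1}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Reordering alone makes one qubit universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The terms of a square-summable Fourier series can be added in any order without changing their mean-square limit. A single-qubit re-uploading circuit applies such terms as gates, and gates do not commute. We ask what the circuit can compute when all gates are fixed, each is used exactly once, and only their order is chosen. For square-summable angles $|c_n|$ that decrease with the frequency $n$, we find the exact threshold. If $\sum|c_n|^2\log n$ is finite, the circuit converges in mean square in every order, and its possible outputs lie in a compact set. If the sum is infinite, then, whatever the phases, there is a half period on which every measurable $\SU$-valued function is the almost everywhere limit of some reordering. We also determine when this holds on the whole period. In particular, the Fourier terms of one generic continuous function can be reordered so that the qubit outputs any other function.
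\end{abstract}

\maketitle

\section{Introduction}

A variational quantum circuit is specified by a collection of gates and by the order in which they act. Training changes the gates and leaves the order alone. It is natural to ask how much of the expressive power of the circuit resides in the order.

The question is sharpest for the single-qubit approximant of P\'erez-Salinas, L\'opez-N\'u\~nez, Garc\'ia-S\'aez, Forn-D\'iaz and Latorre~\cite{source}, which is based on data re-uploading~\cite{reuploading}. That work regards each layer as one term of a Fourier series, or as one neuron of a shallow network. Its frequencies are free, so the terms may be applied in any sequence. On the classical side of the analogy this freedom is worthless, since permuting neurons does not change their sum.

Later results show that the encoding can be fixed provided that the remaining angles are tuned~\cite{yu,minimal}, and study the price of such restrictions~\cite{liu,shaya}. Classical networks can be made universal by permuting weights among neurons~\cite{cai}, but this changes the neurons themselves. Closest to our setting is the $\SU$ nonlinear Fourier series, which underlies infinite quantum signal processing~\cite{tsai,amt,survey}. There the gates are sorted by frequency, and square-summable angles suffice for convergence in mean square and for a Plancherel inequality. For arbitrary orthonormal systems, Lyons and Yang~\cite{lyons} control the area swept by the partial sums, which is the leading effect of noncommutativity, when $\sum|c_n|^2\log^2n<\infty$. For Fourier series in their natural order they need only one logarithm. To our knowledge, the set of functions obtained by reordering the gates has not been studied.

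In this paper we show that this set is either very small or everything, for angles that decrease with the frequency. The transition occurs exactly when $\sum|c_n|^2\log n$ diverges. Beyond it, a single list of gates is a universal approximant, with no adjustable angle, weight or bias and with no gate repeated or omitted. This is possible with $\sum|c_n|^2$ as small as desired. The same gates sorted by frequency then barely move the qubit, on average over the input.

There is no linear counterpart of this effect. A rearranged Fourier series may diverge almost everywhere~\cite{olevskii}, and there are orthogonal series whose rearrangements represent every measurable function~\cite{talalyan}. With square-summable coefficients, however, no rearrangement can converge to a different function.

Sec.~\ref{sec:theory} defines the circuits and states the two theorems next to their classical analogues. Sec.~\ref{sec:examples} applies them to specific functions, and Sec.~\ref{sec:conclusions} contains the conclusions. All proofs are in the appendices.

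\section{Order dependence of the single-qubit approximant}\label{sec:theory}

\subsection{Set-up of the problem}

The input $x$ lies on the circle $\T=\mathbb R/2\pi\Z$, and $\int$ denotes the normalized integral over $\T$. For $u\in\mathbb C$ and $\theta\in\mathbb R$ we write
\begin{equation}
J(u)=\begin{pmatrix}0&-\bar u\\ u&0\end{pmatrix},\qquad G(u)=e^{J(u)},\qquad D(\theta)=e^{i\theta Z}.
\end{equation}
In the conventions of Ref.~\cite{source}, $R_y(2\varphi)=G(\varphi)$ and $R_z(2\theta)=D(\theta)$. Throughout the paper, $(c_n)_{n\in\Z}$ is a fixed complex sequence with $\sum|c_n|^2<\infty$.

\begin{definition}
The $n$-th Fourier pulse is the gate
\begin{equation}
G_n(x)=G(c_ne^{inx})=R_z(-nx-\arg c_n)\,R_y(2|c_n|)\,R_z(nx+\arg c_n).
\end{equation}
A word is a finite product of pulses with distinct indices. An ordering is an enumeration $n_1,n_2,\ldots$ of $\Z$, and its $N$-th circuit is $\mathcal U_N=G_{n_N}\cdots G_{n_1}$.
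\end{definition}

After merging adjacent $Z$ rotations, $\mathcal U_N$ consists of $N$ layers $U^{\rm UAT}=R_y(2\varphi)R_z(2\omega x+2\alpha)$ of Ref.~\cite{source} and a final $Z$ rotation. In the experiment of that work the $Z$ rotations are virtual, so $G_n$ is one microwave pulse with a fixed amplitude and a phase affine in $x$. These pulses are the objects we permute. To first order in the coefficients, $\langle1|\mathcal U_N|0\rangle$ is the partial sum $\sum_{j\le N}c_{n_j}e^{in_jx}$.

\begin{definition}
The sequence $(c_n)$ is universal on an arc $I\subseteq\T$ if, for every measurable $V:I\to\SU$, there is an ordering such that $\mathcal U_N(x)\to V(x)$ for almost every $x\in I$.
\end{definition}

Since the whole unitary is prescribed, universality covers every read-out. The amplitude $\langle1|\mathcal U_N|0\rangle$ can be steered to any measurable function with values in the unit disc, and the Bloch vector to any measurable field. The mean-square loss then tends to zero by dominated convergence.

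\subsection{Two theorems on reordering}

\subsubsection*{Stability}

The classical series does not depend on the order.

\begin{theorem}[Riesz--Fischer]
For every ordering, $\sum_{j\le N}c_{n_j}e^{in_jx}$ converges in $L^2(\T)$, and the limit is the same for all orderings.
\end{theorem}

For the qubit, the dependence on the order is limited by the entropy of the spectrum. For a set of indices $\Lambda$, let
\begin{equation}
\sigma_\Lambda^2=\sum_{n\in\Lambda}|c_n|^2,\qquad
\mathcal H(\Lambda)=\sum_{n\in\Lambda}|c_n|^2\log_2\frac{4\sigma_\Lambda^2}{|c_n|^2}.
\end{equation}
Vanishing coefficients are omitted from the sum. Matrix norms are operator norms.

\begin{theorem}[Stability under reordering]\label{th:stable}
Every word $W$ with index set $\Lambda$ satisfies
\begin{equation}\label{eq:entropy}
\int\Big\|W-G\Big(\sum_{n\in\Lambda}c_ne^{inx}\Big)\Big\|\le\frac12\mathcal H(\Lambda).
\end{equation}
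If $\sum|c_n|^2\log(2+|n|)<\infty$, then $\mathcal U_N$ converges in $L^2(\T)$ for every ordering, and the set of all words has compact closure in $L^2(\T)$. In particular, $(c_n)$ is not universal on any arc.
\end{theorem}

The proof is in Appendix~\ref{app:stable}.

\subsubsection*{Universality}

The opposite behavior is familiar for numerical series, from Riemann's rearrangement theorem and its planar version.

\begin{theorem}[L\'evy--Steinitz, see Ref.~\cite{rosenthal}]\label{th:ls}
Let $\sum u_n$ be a convergent complex series with $\sum|\im(e^{i\phi}u_n)|=\infty$ for every real $\phi$. Then every complex number is the sum of a rearrangement.
\end{theorem}

Our main result is a statement of this kind in which one ordering serves almost all inputs at once.

\begin{theorem}[Universality by reordering]\label{th:main}
Let $b_k=\min\{|c_n|:2^k\le n<2^{k+1}\}$, and assume that
\begin{equation}\label{eq:large}
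\sum_{k\ge1}k\,2^kb_k^2=\infty.
\end{equation}
\begin{enumerate}
\item[(a)] The sequence $(c_n)$ is universal on some arc of length $\pi$. If the $c_n$ are real, it is universal on $(0,\pi)$.
\item[(b)] The sequence is universal on $\T$, and remains so after any finite number of terms is deleted, if and only if
\begin{equation}\label{eq:steinitz}
\sum_n\big|\im\big(e^{i\phi}c_ne^{inx_0}\big)\big|=\infty\qquad\text{for all real }x_0,\phi.
\end{equation}
\end{enumerate}
\end{theorem}

Eq.~\eqref{eq:steinitz} is the divergence condition of Theorem~\ref{th:ls} at each input $x_0$. It excludes a mirror symmetry. For real coefficients every word obeys $W(-x)=\overline{W(x)}$, so the length $\pi$ in part (a) cannot be increased. The proof occupies Appendices~\ref{app:pattern}--\ref{app:link}.

\subsubsection*{Threshold between the two regimes}

For decreasing angles, Eq.~\eqref{eq:large} is equivalent to $\sum|c_n|^2\log n=\infty$ by dyadic condensation. The two theorems then leave no gap.

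\begin{corollary}\label{cor:threshold}
Let $c_n=0$ for $n\le0$, and let $|c_n|$ be eventually non-increasing. The following are equivalent:
(i) $\sum|c_n|^2\log n=\infty$;
(ii) $(c_n)$ is universal on an arc of length $\pi$;
(iii) $(c_n)$ is universal on some arc;
(iv) $\mathcal U_N$ fails to converge in $L^2(\T)$ for some ordering.
\end{corollary}

The mechanism is geometric. A succession of weak pulses traces a path in the plane, and the qubit acquires a $Z$ rotation proportional to the area that the path encloses. As a function of $x$, this area has mean zero and very small Fourier coefficients, so it may seem useless. However, $K$ pulses can be ordered so that, on most inputs, the area is positive and of order $\log K$ times the sum of their squared angles. The compensating negative part is confined to a small set. Under Eq.~\eqref{eq:large}, every tail of the series therefore contains an unlimited supply of $Z$ rotations. These are then used to cancel the oscillation of other pulses, which provides the remaining rotations.

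\section{Examples}\label{sec:examples}

\subsubsection*{Explicit sequences}

Take $c_n=e^{in^2}n^{-1/2}(\log n)^{-\beta}$ for $n\ge2$, with $\beta>1/2$. For $\beta>1$ every ordering converges in mean square. For $\beta\le1$ the sequence is universal on $\T$. To check Eq.~\eqref{eq:steinitz}, note that the phases $\psi_n=n^2+nx_0+\phi$ have second difference $2$, and that any three angles satisfy
\begin{equation}\label{eq:three}
|\sin(\psi_n-2\psi_{n+1}+\psi_{n+2})|\le|\sin\psi_n|+2|\sin\psi_{n+1}|+|\sin\psi_{n+2}|.
\end{equation}
Without the factor $e^{in^2}$, and for $\beta\le1$, the sequence is universal on $(0,\pi)$, which contains the interval $[0,1]$ of Ref.~\cite{source}. Multiplying all coefficients by a small nonzero constant changes none of these statements.

\subsubsection*{Fourier series of given functions}

The four one-dimensional test functions of Ref.~\cite{source}, including the step, have bounded variation. Their coefficients are $O(1/n)$, so they fall in the stable regime. Among continuous functions, such behavior is exceptional.

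\begin{corollary}\label{cor:generic}
The functions whose Fourier coefficients are universal on $\T$ contain a dense $G_\delta$ subset of $C(\T;\mathbb C)$.
\end{corollary}

The proof is in Appendix~\ref{app:generic}.

\section{Conclusions}\label{sec:conclusions}

The correspondence between the layers of a single-qubit circuit and the terms of a sum has a precise range of validity. When the spectral entropy is small, the circuit is close to the exponential of the sum in any order. When it is infinite and the angles decrease, the pulses place no constraint on the output over a half period, and the order alone determines the function computed.

Theorem~\ref{th:main} is an existence result. It gives neither a rate of convergence nor an efficient way of finding the ordering, and it does not assert uniform convergence. For irregular amplitudes there are sequences covered by neither theorem. Whether infinite entropy always allows some divergent ordering remains open.

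\appendix

\section{Proof of the reordering theorems}

The letter $C$ denotes absolute constants, and $F_K(x)=K^{-1}|\sum_{0\le j<K}e^{ijx}|^2$ is the Fej\'er kernel. Errors in products of unitaries add, and $\|G(u)-G(v)\|\le|u-v|$. Direct multiplication gives $J(v)J(u)=-\re(\bar uv)+i\im(\bar uv)Z$. The usual Trotter bound therefore reads
\begin{equation}\label{eq:trotter}
\|G(v)G(u)-G(u+v)\|\le\tfrac12\|[J(u),J(v)]\|\le|u||v|.
\end{equation}
If $\lambda=\sum|u_j|\le1$, Taylor expansion gives
\begin{equation}\label{eq:taylor}
G(u_m)\cdots G(u_1)=1+J(S)-\tfrac12|S|^2+iAZ+O(\lambda^3),\qquad
S=\sum_ju_j,\quad A=\sum_{j<j'}\im(\bar u_ju_{j'}).
\end{equation}
We call $S$ the sum and $A$ the area of the product.

\subsection{Demonstration for the stable regime}\label{app:stable}

We combine the dyadic splitting used for areas in Ref.~\cite{lyons} with the alphabetic code of Gilbert and Moore~\cite{gilbert}.

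\begin{proof}[Proof of Theorem~\ref{th:stable}]
Place intervals of lengths $|c_n|^2/\sigma_\Lambda^2$ side by side in $[0,1)$, in the order of the word, and mark their midpoints. For a dyadic interval $E$ with halves $E',E''$, let $S_E$ be the sum of the terms $c_ne^{inx}$ marked in $E$. Merging halves by Eq.~\eqref{eq:trotter}, from the finest scale upwards, gives
\[
\|W-G(S_{[0,1)})\|\le\sum_E|S_{E'}||S_{E''}|,
\]
where only intervals with at least two marks contribute. By orthogonality, the integral of each term is at most $\frac12\sum|c_n|^2$, summed over the marks in $E$. The mark of $n$ is farther than $|c_n|^2/2\sigma_\Lambda^2$ from all others. It therefore belongs to at most $\log_2(4\sigma_\Lambda^2/|c_n|^2)$ contributing intervals. This proves Eq.~\eqref{eq:entropy}.

Now let $\sum|c_n|^2\log(2+|n|)<\infty$. Separating the terms with $|c_n|\ge1/|n|$ from the rest shows that $\sum|c_n|^2\log(1/|c_n|)$ converges. Hence $\mathcal H(\Theta)\to0$ as $n_0\to\infty$, where $\Theta=\{|n|>n_0\}$. A word with indices in $\Theta$ is within $\sigma_\Theta+\mathcal H(\Theta)/2$ of the identity in $L^1$. Every ordering is thus Cauchy in $L^1$, and also in $L^2$ because the functions are bounded.

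Any word consists of at most $2n_0+1$ pulses outside $\Theta$, separated by words on disjoint subsets $\Lambda_j\subset\Theta$. Replace each of these words by $G$ of its sum. The total error in $L^1$ is at most $\frac12\sum_j\mathcal H(\Lambda_j)\le\frac12\mathcal H(\Theta)$. The subsums of the Fourier series form a totally bounded subset of $L^2$, so for fixed $n_0$ the resulting products form a totally bounded set. Letting $n_0\to\infty$ proves compactness. Finally, the targets $G(e^{ikx})$, $k\in\Z$, do not lie in a compact subset of $L^2(I)$ for any arc $I$.
\end{proof}

\subsection{Orders that enclose a large area}\label{app:pattern}

In this step we choose the coefficients as well as the order. The given coefficients enter in the next one.

\begin{definition}
A pattern of length $K$ is a random vector $(d_j)_{0\le j<K}$ with $|d_j|\le1$, together with a random total order $\prec$ of its positions, such that $\Pr(j\prec j')=1/2$ for $j\ne j'$. The vector and the order may be dependent. The profile of the pattern is
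\begin{equation}\label{eq:profile}
a(x)=\frac1K\,\E\sum_{j\prec j'}\im\big(\bar d_jd_{j'}e^{i(j'-j)x}\big).
\end{equation}
\end{definition}

We first construct a \emph{mask}. This is a signal whose mean intensity is flat, but develops a sharp hole when the signal is split into classes.

\begin{lemma}\label{lem:mask}
Let $\kappa\ge2$ be an integer and $K=\kappa^5$. There are random unimodular numbers $d(j)$, $0\le j<K$, and a random partition of the positions into classes, such that $\E\,\overline{d(j)}d(j')=0$ for $j\ne j'$, and such that
\[
q(x)=\frac1K\,\E\sum_{{\rm classes}\ \mathcal C}\Big|\sum_{j\in\mathcal C}d(j)e^{ijx}\Big|^2
\]
satisfies
\begin{equation}
\int q=1,\qquad \int q^2\le\frac{\kappa}{\kappa-1},\qquad \int\sqrt q\le1-\frac1{2\kappa}+C\kappa^{-5/4}.
\end{equation}
\end{lemma}

\begin{proof}
Give each residue $u$ modulo $\kappa$ an independent uniform sign $\epsilon_u$. Choose a uniformly random maximal matching between positive and negative residues. A given residue is unmatched with probability $\delta=\E|\sum\epsilon_u|/\kappa\le\kappa^{-1/2}$. By symmetry, two given distinct residues are matched to each other with probability $(1-\delta)/(\kappa-1)$. Declare $j\sim j'$ when their residues are equal or matched. Let $\xi$ be independent and uniform on $E=[0,2\pi/\kappa)$, and put $d(j)=\epsilon_{j\bmod\kappa}\,e^{-ij\xi}$.

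The numbers $\chi(m)=\E e^{-im\xi}$ are the Fourier coefficients of $\kappa\ind_E$, and vanish at nonzero multiples of $\kappa$. For $j\ne j'$ we obtain
\[
\E\,\overline{d(j)}d(j')=0,\qquad
\E\big[\ind_{j\sim j'}\overline{d(j)}d(j')\big]=-\frac{1-\delta}{\kappa-1}\,\chi(j'-j).
\]
Therefore $q=F_K*\tilde q$, where $\tilde q=1-\frac{1-\delta}{\kappa-1}(\kappa\ind_E-1)$. This step function has mean $1$, equals $\delta$ on $E$, and is at most $\kappa/(\kappa-1)$. The first two claims follow, and
\[
\int\sqrt{\tilde q}\le\kappa^{-5/4}+(1-1/\kappa)^{1/2}.
\]
The Fourier coefficients of $\tilde q$ are $O(1/|m|)$, so $\|q-\tilde q\|_2^2\le C/K$. Hence $\int|\sqrt q-\sqrt{\tilde q}|\le\|q-\tilde q\|_2^{1/2}\le C\kappa^{-5/4}$.
\end{proof}

The next lemma stacks $L$ levels, each contributing one unit of area and a narrow negative spike. Masks ensure that only a few levels are active at any input, so that the spikes do not cover the circle. The moment estimates are those familiar from multiplicative cascades~\cite{kahane}.

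\begin{lemma}\label{lem:pattern}
Let $g=\sum_{0\le j<K_0}g_je^{ijx}$ with $|g_j|\le1$. Let $H\ge2$ be an integer, and let $2\le h\le L$ be powers of two. There is a family of patterns, indexed by a point $y$ of a finite-dimensional torus, with length at most $K_0H^{C_0L}$ and profile
\begin{equation}
a=\frac{|g|^2}{2\pi K_0}(P-Q),\qquad P,Q\ge0,\qquad\int Q=L.
\end{equation}
Here $C_0$ is an absolute constant. For every fixed $x$ and uniformly distributed $y$,
\begin{equation}\label{eq:moments}
\E_yP=\E_yQ=L,\qquad \E_y(P-L)^2\le CLh^2,\qquad \E_y\sqrt Q\le CH^{-1/4}L/h.
\end{equation}
\end{lemma}

\begin{proof}
{\bf i) Construction.} A position is a tuple of digits $0\le j_r<K_r$. We identify it with the integer $j=\sum_r\rho_rj_r$, where $\rho_r=\prod_{r'<r}K_{r'}$. Its coefficient is $d_j=\prod_rd_r(j_r)e^{iy_rj_r}$, and we write $x_r=\rho_rx+y_r$. Different digits use independent randomness. There are three kinds of digits.
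\begin{itemize}
\item Digit $0$ has $d_0(j)=g_j$ and $y_0=0$, so $x_r=x$ for $r=0$.
\item Each level $\ell=1,\ldots,L$ has a digit of size $H$, with $d_\ell(j)=e^{-2\pi it_{\ell,j}}$. The $t_{\ell,j}$ are independent and uniform on $[0,1]$.
\item Each dyadic block $E\subseteq\{1,\ldots,L\}$ of length $2^k$, with $1\le k\le\log_2h$, has $\lfloor\kappa\ln4\rfloor$ digits. These are copies of the mask of Lemma~\ref{lem:mask} with $\kappa=(k+1)^8$.
\end{itemize}
The logarithm of the length is at most $\log K_0+L\log H+CL\sum_k2^{-k}(k+1)^8\log(k+1)$, as required.

Positions are sorted lexicographically by a list of keys. The key of level $\ell$ is $t_{\ell,j_\ell}$, and these keys appear in increasing order of $\ell$. A mask attached to $E$ has two keys. Its opening key is an independent uniform number assigned to the class of $j_r$, and is listed just before the key of level $\min E$. Its closing key is an independent uniform number assigned to $j_r$, and is listed just after the key of level $\max E$. Keys in the same gap are listed in any fixed order. The last key is an independent uniform number assigned to $j_0$. Replacing every key value $t$ by $1-t$ reverses the order, so $\Pr(j\prec j')=1/2$.

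{\bf ii) Profile.} Classify the pairs in Eq.~\eqref{eq:profile} by the first key on which they differ. Suppose that this is not a level key. Replacing the values $t$ of that key alone by $1-t$ preserves the law and the coefficients, and reverses these pairs. The summand is antisymmetric, so their contribution vanishes.

For the pairs first separated by level $\ell$, the normalized sum of $\bar d_jd_{j'}e^{i(j'-j)x}$ factorizes over the digits. A digit whose keys all come earlier has $j_r=j_r'$ and gives the factor $1$. A level or mask whose keys all come later also gives $1$, because its coefficients are uncorrelated. A mask whose block contains $\ell$ gives its function $q(x_r)$. Digit $0$ gives $|g|^2/K_0$. For independent uniform $t,t'$,
\[
\E\big[\ind_{t<t'}e^{2\pi i(t-t')}\big]=\int_0^1(1-u)e^{-2\pi iu}\,du=-\frac i{2\pi},
\]
so level $\ell$ itself gives $\frac i{2\pi}(1-F_H(x_\ell))$. Let $M_E$ be the product of $q(x_r)$ over the masks of $E$, and let $M_\ell=\prod_{E\ni\ell}M_E$. The profile has the stated form with
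\begin{equation}
P=\sum_{\ell=1}^LM_\ell,\qquad Q=\sum_{\ell=1}^LM_\ell\,F_H(x_\ell).
\end{equation}
Each factor is a trigonometric polynomial in its own $x_r$, with mean $1$ and degree less than $K_r$. A sum $\sum\rho_rm_r$ with $|m_r|<K_r$ vanishes only if all $m_r$ do. Thus $\int Q=L$ for every $y$.

{\bf iii) Moments.} For fixed $x$ and uniform $y$, the $x_r$ with $r\ne0$ are independent and uniform. Hence $\E_yP=\E_yQ=L$. For a block of length $2^k$, Lemma~\ref{lem:mask} gives
\[
\E_yM_E^2\le4\,e^{C/(k+1)^2},\qquad \E_y\sqrt{M_E}\le\tfrac12\,e^{C/(k+1)^2}.
\]
The product of the exponential factors over all $k$ is bounded. Therefore $\E_y\sqrt{M_\ell}\le C/h$. Since $\int\sqrt{F_H}\le CH^{-1/2}\log H\le CH^{-1/4}$, subadditivity of the square root gives the bound on $\E_y\sqrt Q$.

Let $2^k$ be the length of the smallest dyadic block containing $\ell$ and $\ell'$. If $2^k>h$, then $M_\ell$ and $M_{\ell'}$ are independent. Otherwise $\E_yM_\ell M_{\ell'}\le Ch^24^{-k}$. For given $\ell$ and $k$ there are at most $2^k$ choices of $\ell'$. The variance of $P$ is thus at most $CLh^2\sum_k2^{-k}$.
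\end{proof}

\subsection{Areas available from the given pulses}\label{app:areas}

From now on we assume Eq.~\eqref{eq:large}. For each large $k$ with $b_k>0$, cut $[2^k,2^{k+1})$ into intervals $B$ of $2^{\lfloor k/8\rfloor}$ integers. Keep those with $\sigma_B^2\le2^{-k/2}$ and call them \emph{segments}. At most $2^{k/2}\sum|c_n|^2$ intervals are lost out of at least $2^{7k/8}$, so at least half remain. For a segment,
\begin{equation}\label{eq:cube}
\lambda_B:=\sum_{n\in B}|c_n|\qquad\text{satisfies}\qquad\lambda_B^3\le|B|^{3/2}\sigma_B^3\le\sigma_B^2.
\end{equation}
Put $\gamma_n=c_n/|c_n|$. We attach to $B$ the mass $m_B=|B|b_k^2\le2^{-k/2}$, and the probability measure $\nu_B$ with density $|B|^{-1}|\sum_{n\in B}\gamma_n^2e^{inx}|^2$. For a positive measure $\mu$ on $\T$, define
\[
T_\mu f(x)=\int f(t-x)\,d\mu(t).
\]
This operator is self-adjoint and preserves positivity. If $\mu$ is a probability measure, it preserves integrals and is a contraction on $L^2$.

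\begin{lemma}\label{lem:select}
For every segment $B$ and every pattern of length $K\le|B|$ with profile $a$, there is a random word with indices in $B$ whose area satisfies
\begin{equation}
\E A_B=\frac{m_B}{16}\Big(a-T_{\nu_B}a+O(K^2/|B|)\Big)
\end{equation}
uniformly in $x$.
\end{lemma}

\begin{proof}
Tile $\Z$ by intervals of length $K$, with a uniformly random offset. On each tile meeting $B$ place an independent copy of the pattern, multiplied by an independent uniform phase. Order these tiles at random, and use the order of the pattern within each tile. This defines coefficients $d_n$ and an order $\prec$ on $B$. Given these data, keep each $n\in B$ independently with probability
\[
\frac{b_k}{2|c_n|}\big(1+\re(\bar\gamma_nd_n)\big)\in[0,1],
\]
and apply the retained pulses in the order $\prec$. The conditional mean of $c_n\ind_{n\text{ kept}}$ is
\[
e_n=\frac{b_k}4\big(2\gamma_n+d_n+\gamma_n^2\bar d_n\big).
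\]
For $n\ne n'$, the quantity $\E[\ind_{n\prec n'}\bar d_nd_{n'}]$ depends only on $m=n'-n$, and we call it $\Gamma(m)$. It has modulus at most $1$ and vanishes for $|m|\ge K$. By Eq.~\eqref{eq:profile}, $a(x)=\sum_{m\ne0}\im(\Gamma(m)e^{imx})$. Averaging over the uniform phases removes all mixed terms, so
\[
\E\big[\ind_{n\prec n'}\bar e_ne_{n'}\big]=\frac{b_k^2}{16}\Big(2\bar\gamma_n\gamma_{n'}+\Gamma(m)+\bar\gamma_n^2\gamma_{n'}^2\overline{\Gamma(m)}\Big).
\]
To obtain $\E A_B$, multiply by $e^{imx}$, take imaginary parts and sum over $n\ne n'$ in $B$. The first term in parentheses cancels under $n\leftrightarrow n'$. The second gives $\sum_m(|B|-|m|)\im(\Gamma(m)e^{imx})=|B|a(x)+O(K^2)$. Since $\sum_{n'-n=m}\bar\gamma_n^2\gamma_{n'}^2=|B|\int e^{-imt}d\nu_B(t)$, the third gives $-|B|\,T_{\nu_B}a(x)$.
\end{proof}

\begin{definition}
A scheme is a finite set of segments carrying independent random words, one on each segment. Its mean area is $\sum_B\E A_B$. We denote by $\mathcal A$ the set of real $\theta\in L^2(\T)$ that are limits in measure of mean areas of schemes whose smallest index tends to infinity.
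\end{definition}

The set $\mathcal A$ is a closed linear subspace of real $L^2$. Reversing all words changes the sign of the mean area. Replacing each word by the empty one with a fixed probability scales it by any factor in $[0,1]$. Mean areas add when disjoint schemes are joined, and closedness follows by a diagonal choice.

\begin{lemma}\label{lem:limit}
There is a probability measure $\nu$ on $\T$ with the following property. For every nonnegative trigonometric polynomial $p$ there is a function $\tilde p$ such that
\begin{equation}
0\le\tilde p\le T_\nu p,\qquad p-\tilde p\in\mathcal A.
\end{equation}
If the $c_n$ are real, $\nu$ is the point mass at $0$.
\end{lemma}

\begin{proof}
{\bf i) Stages.} Let group $\alpha$ consist of the segments with $2^\alpha\le k<2^{\alpha+1}$, and let $m_\alpha$ be its total mass. By Eq.~\eqref{eq:large}, $\sum2^\alpha m_\alpha=\infty$. For large $\alpha$, if $m_\alpha>2^{-\alpha}$, remove segments until $2^{-\alpha-1}\le m_\alpha\le2^{-\alpha}$. Then discard the groups with $m_\alpha<2^{-3\alpha/2}$. The series still diverges. Put $\nu_\alpha=m_\alpha^{-1}\sum m_B\nu_B$, summed over the group.

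For each integer $s\ge2$, let $H=s^4$. Choose a power of two $\eta\le1/s$ with $H^{C_0\eta}\le2^{1/40}$. Put $L_\alpha=\eta2^\alpha$, and let $h_\alpha$ be the power of two with
\begin{equation}\label{eq:h}
\frac1{4s}<m_\alpha h_\alpha^2\le\frac1s.
\end{equation}
For large $\alpha$ we have $2\le h_\alpha\le2^{3\alpha/4}\le L_\alpha$. The weights $\omega_\alpha=m_\alpha L_\alpha$ are at most $1/s$ and have infinite sum. Let stage $s$ be a finite set of such groups, lying beyond all previous stages, with $1\le\sum\omega_\alpha\le1+1/s$. Sums over $\alpha$ below run over one stage.

Along a subsequence of stages, the measures $\mu_s=\sum\omega_\alpha\nu_\alpha$ converge weakly to a probability measure $\nu$. We keep only this subsequence. None of these choices depends on $p$. For real coefficients, $\nu_B$ has density $F_{|B|}$, so $\nu$ is the point mass at $0$.

{\bf ii) Mean area of a stage.} By the Fej\'er--Riesz theorem and scaling, we may assume that $p=|g|^2/(32\pi K_0)$, with $g$ as in Lemma~\ref{lem:pattern}. On every segment of group $\alpha$ use the pattern with parameters $g,H,h_\alpha,L_\alpha$ and a common point $y_\alpha$. Its length is at most $K_02^{k/40}$, so $K^2/|B|\to0$. By Lemma~\ref{lem:select}, every late stage is a scheme with mean area
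\begin{equation}\label{eq:stage}
\sum_\alpha m_\alpha\Big[p\,(P_\alpha-Q_\alpha)-T_{\nu_\alpha}(pP_\alpha)\Big]+Y_s+o(1),\qquad
Y_s=\sum_\alpha m_\alpha T_{\nu_\alpha}(pQ_\alpha)\ge0.
\end{equation}
Let the $y_\alpha$ be independent and uniform. Independence and Eqs.~\eqref{eq:moments} and~\eqref{eq:h} give
\begin{align*}
\E_y\Big\|\sum m_\alpha(P_\alpha-L_\alpha)\Big\|_2^2&\le C\sum m_\alpha^2L_\alpha h_\alpha^2\le\frac Cs,\\
\E_y\Big\|\sum m_\alpha T_{\nu_\alpha}(pP_\alpha)-T_{\mu_s}p\Big\|_2^2&\le\frac{C\|p\|_\infty^2}s,\\
\E_y\int\Big(\sum m_\alpha Q_\alpha\Big)^{1/2}&\le\frac Cs\sum\frac{\omega_\alpha}{\sqrt{m_\alpha}\,h_\alpha}\le\frac C{\sqrt s},\\
\E_y\sum_{l\in\Z}2^{-|l|}\big|\widehat{Y_s}(l)-\widehat{T_{\mu_s}p}(l)\big|^2&\le3\|p\|_\infty^2\sum\omega_\alpha^2\le\frac{C\|p\|_\infty^2}s.
\end{align*}
The last line uses that the $\alpha$-th term of $Y_s$ has mean $\omega_\alpha T_{\nu_\alpha}p$, and has $L^1$ norm at most $\omega_\alpha\|p\|_\infty$ for every $y_\alpha$. Fix the points $y_\alpha$ so that the sum of these four quantities is at most its expectation.

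Since $T_{\mu_s}p\to T_\nu p$ uniformly, the mean area in Eq.~\eqref{eq:stage} equals $p-T_\nu p+Y_s+R_s$, where $R_s\to0$ in measure. The functions $Y_s$ are bounded in $L^1$, and their Fourier coefficients converge to those of $T_\nu p$.

{\bf iii) Limit.} Pass to a subsequence along which $R_s\to0$ almost everywhere. Koml\'os' theorem~\cite{komlos} states that every bounded sequence in $L^1$ has a subsequence whose arithmetic means converge almost everywhere. Let $Y\ge0$ be such a limit for $(Y_s)$. By Fatou's lemma, $\int Yf\le\int(T_\nu p)f$ for every nonnegative trigonometric polynomial $f$. Taking translates of Fej\'er kernels shows that $Y\le T_\nu p$.

The stages are disjoint, so the arithmetic means of their mean areas are mean areas of schemes. Omitting finitely many stages does not change the limit. Hence $p-\tilde p\in\mathcal A$ with $\tilde p=T_\nu p-Y$.
\end{proof}

\begin{lemma}\label{lem:odd}
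If $2x_0$ belongs to the support of $\nu$, then $\mathcal A$ contains every real $\theta\in L^2$ with $\theta(2x_0-x)=-\theta(x)$.
\end{lemma}

\begin{proof}
Let $f$ be real and orthogonal to $\mathcal A$, and let $f_+$ be its positive part. For every nonnegative trigonometric polynomial $p$,
\[
\int fp=\int f\tilde p\le\int f_+\,T_\nu p=\int p\,T_\nu f_+.
\]
Thus $f\le T_\nu f_+$, and so $f_+\le T_\nu f_+$. It follows that
\[
\|f_+\|_2^2\le\int\big\langle f_+,f_+(t-\cdot)\big\rangle\,d\nu(t).
\]
The integrand is continuous in $t$ and at most $\|f_+\|_2^2$. Equality must hold on the support of $\nu$, so $f_+(2x_0-x)=f_+(x)$. The same argument applies to $-f$. Hence $f$ is even about $x_0$ and orthogonal to $\theta$. Since $\mathcal A$ is a closed subspace, $\theta\in\mathcal A$.
\end{proof}

We translate the input so that $x_0=0$. This replaces $c_n$ by $c_ne^{inx_0}$ and preserves Eqs.~\eqref{eq:large} and~\eqref{eq:steinitz}. Now $\mathcal A$ contains all odd functions in real $L^2$. For real coefficients no translation is needed.

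\subsection{From areas to the output of the circuit}\label{app:link}

Small factors multiplied in random order follow their mean. Results of this type appear in Ref.~\cite{anshelevich}. We need a version that involves only their sum and their squares.

\begin{lemma}\label{lem:shuffle}
Let $V_1,\ldots,V_m$ be independent random elements of $\SU$, let $U\in\SU$ be fixed, and let $\tau$ be an independent uniform permutation. Then
\begin{equation}\label{eq:shuffle}
\E\max_{l\le m}\big\|V_{\tau(l)}\cdots V_{\tau(1)}-U^l\big\|\le\Big\|\sum_j(\E V_j-U)\Big\|+4\Big(\sum_j\E\|V_j-U\|^2\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
On the real span of $\SU$, which is the algebra of quaternions, the operator norm is Euclidean. Put $\Delta_j=V_j-U$ and $\Sigma=\sum\E\|\Delta_j\|^2$, and let $W_l$ be the $l$-th partial product. Then
\[
U^{-l}W_l-1=\sum_{j\le l}U^{-j}\Delta_{\tau(j)}W_{j-1}.
\]
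Given the first $j-1$ indices and factors, the mean of $\Delta_{\tau(j)}$ is the average $X_j$ of $\E\Delta_{j'}$ over the $m-j+1$ unused indices $j'$. These form a uniform sample without replacement, so $\E\|X_j-X_1\|^2\le\Sigma/(m(m-j+1))$. The conditional means of the summands therefore have total expected norm at most $m\|X_1\|+2\sqrt\Sigma$. What remains is a martingale with second moment at most $\Sigma$. By Doob's inequality, its expected maximal norm is at most $2\sqrt\Sigma$.
\end{proof}

In both uses of this lemma we add identity factors, so that $m$ is as large as we wish. We also use the same randomness for all $x$. If the right side of Eq.~\eqref{eq:shuffle} tends to zero in measure, then the integral of the left side tends to zero, because the left side is at most $2$. We can then fix outcomes for which the maximum tends to zero in measure.

Let $I=\T$ if Eq.~\eqref{eq:steinitz} holds, and $I=(0,\pi)$ otherwise.

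\begin{definition}
Let $V:I\to\SU$ and $r:I\to[0,\infty)$ be measurable. We say that $V$ is reachable within $r$ if the following holds for every $\varepsilon>0$ and every finite set of indices. There is a word $W$ avoiding that set such that, outside a subset of $I$ of measure $\varepsilon$, we have $\|W-V\|\le\varepsilon$, and $\|W'-1\|\le r+\varepsilon$ for every initial part $W'$ of $W$.
\end{definition}

\begin{lemma}\label{lem:reach}
Every measurable $V:I\to\SU$ is reachable within $C\|V-1\|$.
\end{lemma}

\begin{proof}
{\bf i) For bounded odd $\theta$, $D(\theta)$ is reachable within $|\theta|$.} Take schemes with indices above $n_0\to\infty$ whose mean areas tend to $\theta$ in measure, and put $\sigma^2=\sum_{|n|>n_0}|c_n|^2$. Let $V_B$ be the word on $B$, with sum $S_B$, and let $U=D(\theta/m)$. Eqs.~\eqref{eq:taylor} and~\eqref{eq:cube} give
\[
\Big\|\sum(\E V_B-U)\Big\|\le\Big|\sum\E A_B-\theta\Big|+\Big|\sum\E S_B\Big|+CR,\qquad
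\sum\E\|V_B-U\|^2\le CR,
\]
where $R=\sum\E|S_B|^2+\sigma^2+\theta^2/m$. By orthogonality, both $\int|\sum\E S_B|^2$ and $\int\sum\E|S_B|^2$ are at most $\sigma^2$. All terms thus tend to zero in measure. Lemma~\ref{lem:shuffle} provides words whose partial products, at the ends of the segments, follow $D(l\theta/m)$ with a maximal error tending to zero in measure. Inside a segment the additional displacement is at most $\lambda_B\le\sigma^{2/3}$.

{\bf ii) For bounded measurable $v:I\to\mathbb C$, $G(v)$ is reachable within $|v|$.} By uniform approximation we may assume that $v$ takes finitely many values. Split $(0,\pi)$ into finitely many measurable pieces on which $v(x)=v_+$ is constant and, if $I=\T$, also $v(-x)=v_-$ is constant. Fix $0<\eta\le1/2$ and $n_0$. For each piece there are numbers $|w_n|\le\eta$, supported on finitely many $|n|>n_0$, with
\begin{equation}\label{eq:solve}
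\sum c_nw_n=v_+,\qquad\text{and, if }I=\T,\qquad\sum c_n\bar w_n=v_-.
\end{equation}
For the first equation alone it suffices that $\sum|c_n|=\infty$. This follows from Eq.~\eqref{eq:large}, since otherwise $b_k=O(2^{-k})$. The two equations together prescribe $\sum c_n\re w_n$ and $\sum c_n\im w_n$ separately. The finite sums $\sum_{|n|>n_0}c_nt_n$ with real $|t_n|\le\eta/2$ form a convex set. By Eq.~\eqref{eq:steinitz} it lies in no half-plane, so it is all of $\mathbb C$. Thus Eq.~\eqref{eq:solve} can be solved.

Regard $w_n$ as a function on $(0,\pi)$, extended by $w_n(-x)=\overline{w_n(x)}$. Let $\Lambda$ be the finite set of indices used for some piece. For $n\in\Lambda$, the function $\theta_n=\arg(1+w_ne^{-inx})$ is odd and bounded by $2\eta$. Conjugation gives $D(-\theta_n)G_nD(\theta_n)=G(u_n)$, where
\begin{equation}
u_n=c_n\,\frac{e^{inx}+w_n}{1+\bar w_ne^{inx}}
=c_nw_n+c_n(1-|w_n|^2)\sum_{l\ge1}(-\bar w_n)^{l-1}e^{ilnx}.
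\end{equation}
On each piece, and on its reflection when $I=\T$, the $w_n$ are constant and $\sum c_nw_n=v$. Orthogonality in $n$, for each fixed $l$, shows that $\sum_\Lambda u_n-v$ has $L^2$ norm at most $2\sigma$ there. Since $|u_n|=|c_n|$, the choice $U=G(v/m)$ gives
\[
\Big\|\sum(G(u_n)-U)\Big\|\le\Big|\sum u_n-v\Big|+\sigma^2+\frac{|v|^2}m,\qquad
\sum\|G(u_n)-U\|^2\le2\sigma^2+\frac{2|v|^2}m.
\]
For large $n_0$ and $m$, Lemma~\ref{lem:shuffle} gives an order of the factors $G(u_n)$ whose partial products are within $\varepsilon$ of $G(lv/m)$, outside a set of measure $\varepsilon$.

Use step i) to replace each $D(\pm\theta_n)$ by a word, with error and exceptional measure at most $\varepsilon/m$. Choose these words one after another, avoiding $\Lambda$, the forbidden set and all indices already used. The result is a word. Outside a set of measure $3\varepsilon$ it is within $3\varepsilon$ of $G(v)$, and its initial parts are within $|v|+4\eta+\sigma+4\varepsilon$ of the identity. The numbers $\eta$, $\sigma$ and $\varepsilon$ are arbitrarily small.

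{\bf iii) General targets.} Let $(V_{00},V_{10})$ be the first column of $V$, so that $\|V-1\|^2=|V_{00}-1|^2+|V_{10}|^2$. We can write $V=D(\theta)G(v)$ measurably, with $\theta=\arg V_{00}$ and $|v|=\arcsin|V_{10}|$. Then $|\theta|+|v|\le C\|V-1\|$. If $I=(0,\pi)$, extend $\theta$ to an odd function and concatenate the words of steps i) and ii).

If $I=\T$, it remains to show that $D(\theta)$ is reachable within $|\theta|$ when $\theta$ is bounded but not odd. Let $u=\sqrt{|\theta|/2m}$ and $u'=i\,{\rm sgn}(\theta)u$. The product $G(-u')G(-u)G(u')G(u)$ has sum $0$ and area $\theta/m$. By Eq.~\eqref{eq:taylor} it equals $D(\theta/m)+O(m^{-3/2})$. Its $m$-th power is $D(\theta)+O(m^{-1/2})$, and all partial products are within $|\theta|+O(m^{-1/2})$ of the identity. Replace each of the $4m$ factors by a word from step ii), on fresh indices and with accuracy $m^{-2}$, and let $m\to\infty$.
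\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix a measurable $V:I\to\SU$. Starting from the empty word $W_0$, we construct words $W_l$, each extending the previous one. Given $W_l$, apply an unused pulse $G_n$ with $|n|$ minimal, and call its index $n(l)$. By Lemma~\ref{lem:reach}, the correction $V(G_{n(l)}W_l)^{-1}$ is reachable within $C(\|W_l-V\|+|c_{n(l)}|)$. Append a word on unused indices that realizes it with $\varepsilon=2^{-l-1}$. This gives $W_{l+1}$.

Every index is eventually used exactly once, so we have defined an ordering. By the Borel--Cantelli lemma, almost every $x\in I$ lies in only finitely many exceptional sets. For such $x$ and large $l$, we have $\|W_l-V\|\le2^{-l}$. Every circuit between $W_l$ and $W_{l+1}$ is then within $C(2^{-l}+|c_{n(l)}|)$ of $V(x)$, and this tends to zero. This proves part (a). It also proves sufficiency in part (b), because Eqs.~\eqref{eq:large} and~\eqref{eq:steinitz} survive the deletion of finitely many terms.

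Suppose now that Eq.~\eqref{eq:steinitz} fails for some $x_0$ and $\phi$. After translating the input and conjugating by a constant $Z$ rotation, we may assume that $\sum|\im c_n|<\infty$. Delete finitely many terms so that this sum is at most $1/2$. Since $\|G_n(-x)-\overline{G_n(x)}\|\le2|\im c_n|$, every word satisfies $\|W(-x)-\overline{W(x)}\|\le1$. The target equal to $1$ on $(0,\pi)$ and to $-1$ on $(-\pi,0)$ is therefore not a limit.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Theorem~\ref{th:main} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is immediate. Alternating the targets $1$ and $-1$ in the construction above gives (i)$\Rightarrow$(iv). If (i) fails, Theorem~\ref{th:stable} excludes (iii) and (iv).
\end{proof}

\section{Generic continuous functions}\label{app:generic}

We prove Corollary~\ref{cor:generic}. For an integer $R\ge1$, let $\mathcal O_R$ be the set of continuous functions whose Fourier coefficients satisfy, for some $k$,
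\[
k2^kb_k^2>R\qquad\text{and}\qquad\min_{x_0,\phi}\sum_{2^k\le n<2^{k+1}}\big|\im(e^{i\phi}c_ne^{inx_0})\big|>R.
\]
This set is open. A function belonging to every $\mathcal O_R$ satisfies Eqs.~\eqref{eq:large} and~\eqref{eq:steinitz}. By Baire's theorem, it suffices to show that each $\mathcal O_R$ is dense.

The Rudin--Shapiro construction~\cite{rudin} gives a polynomial $f_k=\sum_{0\le j<2^{k-2}}\pm e^{ijx}$ with $\|f_k\|_\infty\le2^{k/2}$. To an arbitrary trigonometric polynomial of degree less than $2^k$, add
\[
\varepsilon\,2^{-k/2}\,e^{i2^kx}\big(1+e^{ix}+ie^{2ix}+e^{3ix}\big)f_k(4x).
\]
This perturbation has uniform norm at most $4\varepsilon$ and gives $k2^kb_k^2=k\varepsilon^2$. In each of its $2^{k-2}$ groups of four coefficients, the first three phases have second difference $\pi/2$, for every $x_0$ and $\phi$. By Eq.~\eqref{eq:three}, the minimum above is at least $\varepsilon2^{k/2-3}$. Both quantities exceed $R$ for large $k$, so $\mathcal O_R$ is dense. \qed

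\end{document}
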